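# Exact Functional Observers of Worst-Case Minimal Length for Coupled Linear Parabolic ODE-PDE-ODE Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much of the plant an observer must contain to implement the backstepping state feedback of Deutscher and Gehring exactly. The plant consists of $n$ coupled parabolic PDEs with distinct, spatially-varying diffusion coefficients, placed between an actuating and a sensing ODE of relative degree one. Observers are linear time-invariant systems with transfer matrices of parabolic growth. Their size is measured by the diffusion length, i.e., by the asymptotic density of the poles. For all but at most $n$ values of the backstepping parameter, the length of the slower half of the PDEs is shown to be sufficient, at every decay rate for which the plant is detectable, and the length of the faster half is shown to be necessary. For a single PDE, the minimum is then exactly half the length of the plant. For any prescribed distinct lengths, an example shows that the upper bound cannot be improved. A collocated variant of the example requires the full length.

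**Index Terms**—Parabolic systems, ODE-PDE-ODE systems, backstepping, functional observers, fundamental limitations.

## I. Introduction

### A. Motivation and Literature Review

Backstepping observers are available for scalar parabolic PDEs [2], for coupled ones [3] and for a heat equation between two ODEs [4]. Building on the kernel equations in [5], Deutscher and Gehring [1] solve the output feedback problem for $n$ coupled parabolic PDEs that are actuated and sensed through ODEs. All these observers contain a copy of every PDE. The controller, however, needs only $n$ functionals of the state. This raises the question of how much of the copy can be discarded if the target dynamics are to be retained exactly.

If only a decay rate is required, finite-dimensional compensators can be used (see, e.g., [6]). Observer-based feedback can also be approximated by late lumping [7]. Neither approach reproduces the target system. Functionals are reconstructed exactly in [8], where a window of past signals replaces the PDE copy.

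*Functional observers* for distributed-parameter systems go back at least to [9]. For finite-dimensional plants, their minimal order is a classical topic [10], [11], and it was recently characterized for freely assignable poles in [12]. These rank conditions do not compare observers of infinite order. To the best of the author's knowledge, no exact parabolic observer shorter than the plant, and no lower bound on its length, has been given for a backstepping feedback.

### B. Contributions

Let $L$ be the total diffusion length of the PDEs, all of which are copied in [1]. Split it as $L=L_-+L_+$ into the lengths of the faster and the slower half. Under the assumptions and for the observer class of Section II, three results are proved.

1. An exact observer exists that consists of ODEs and of heat equations with total length $L_+$. With an arbitrarily small additional length, its gain from the measurement decays faster than any power of the frequency.
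2. Every exact observer has length at least $L_-$. Thus the minimum is $L/2$ for $n=1$.
3. For any distinct lengths, there are a plant and a design according to [1] for which the minimum is $L_+$. The obstruction is the feedback from the PDEs into the actuating ODE. Without it, the minimum is $L/2$. A collocated variant requires $L$.

The design uses the algebra generated by $\cosh(z\sqrt s)$ and $\sinh(z\sqrt s)/\sqrt s$, in the spirit of [13]. The lower bounds adapt an idea from minimal rational interpolation [14]: the determinant formed from two independent interpolants vanishes at all interpolation points.

### C. Organization

Section II states the problem. The observer is designed in Section III. Section IV gives the general lower bound and Section V the extremal example. The longer proofs are in the appendix.

*Notations*: $e_j$ is the $j$th unit vector. Time arguments are omitted, and signals share their symbols with their Laplace transforms. A function is of *finite type* if it is holomorphic and $O(\mathrm e^{c\sqrt{|s|}})$ for large $|s|$ and some $c$.

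## II. Problem Formulation

The plant is the system of [1],

$$
\begin{aligned}
\partial_tx&=\Lambda(z)\partial_z^2x+A(z)x,\quad z\in(0,1),\\
\partial_zx(0)&=Q_0x(0)+C_0w_0,\qquad \partial_zx(1)=Q_1x(1)+C_1w_1,\\
\dot w_0&=F_0w_0+B_0x(0),\qquad y=Cw_0,\\
\dot w_1&=F_1w_1+B_1x(1)+Bu,
\end{aligned}\tag{1}
$$

with $x,u,y\in\mathbb R^n$, $A\in C^1$ and diagonal $Q_0,Q_1$. The entries of $\Lambda=\operatorname{diag}(\lambda_i)\in C^2$ satisfy $\lambda_1>\dots>\lambda_n>0$.

In [1, (18)], an invertible transformation brings (1) into the form

$$\partial_t\varepsilon=\Lambda\partial_z^2\varepsilon-\mu\varepsilon-\tilde A_0(z)\varepsilon(0),\qquad\partial_z\varepsilon(0)=0,\tag{2a}$$

$$\partial_z\varepsilon(1)=\bar Q_1\varepsilon(1)+\textstyle\int_0^1K_2\varepsilon\,\mathrm d\zeta+\tilde C_1w_0+C_1w_1,\tag{2b}$$

$$\dot w_0=\tilde F_0w_0+B_0\varepsilon(0),\tag{2c}$$

$$\dot w_1=F_1w_1+\tilde B_0w_0+B_1\varepsilon(1)+\textstyle\int_0^1\bar B_1\varepsilon\,\mathrm d\zeta+Bu.\tag{2d}$$

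Here $\mu>0$ is the design parameter, $\tilde A_0,K_2,\bar B_1$ are bounded, and $\tilde A_0$ is strictly lower triangular.

In [1, (28)], $w_1$ is replaced by a state $\tilde w_1$ that is linear in $w_0$, $w_1$, $\varepsilon(1)$ and integrals of $\varepsilon$. Let $\mathcal K$ be the value of the state feedback [1, (32)], and put $r=u-\mathcal K$. Then

$$\partial_z\varepsilon(1)=D\tilde w_1,\qquad \dot{\tilde w}_1=\tilde F_1\tilde w_1+D^\top C_1B\,r,\qquad D=[I\;\;0].\tag{3}$$

The *target cascade* (3), (2a), (2c) has its spectrum in $\operatorname{Re}s\le-\alpha_c<0$. Its transfer matrices from $r$ to $u$ and $y$ are denoted by $U(s)$ and $Y(s)$.

For a desired observer decay rate $\alpha>0$, the assumptions are as follows.

- (A1) $\det(C_1B)\ne0$ and $\det(CB_0)\ne0$.
- (A2) A state feedback has been designed according to [1, Sec. III].
- (A3) $\det\bar Q_1\ne0$.
- (A4) For $\operatorname{Re}s\ge-\alpha$, no nonzero solution of (1) proportional to $\mathrm e^{st}$ has $u=y=0$.

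*Remark 1:* By [1, (14), (21)], $\bar Q_1=Q_1-\operatorname{diag}(k_i(1))$, where $2\lambda_ik_i'+\lambda_i'k_i=-(A_{ii}+\mu)$ and $k_i(0)=(Q_0)_{ii}$. Hence (A3) excludes at most $n$ values of $\mu$. Assumption (A4) is necessary for any output feedback with a decay rate above $\alpha$. ◁

An observer produces an estimate $\hat{\mathcal K}$ or, equivalently, $\hat r=u-\hat{\mathcal K}=W_uu+W_yy$. Its error is not excited by the input if and only if

$$W_uU+W_yY=I.\tag{4}$$

*Definition 1:* An *exact observer* is a solution $W=[W_u\;\;W_y]$ of (4) with $\det W_u\not\equiv0$ and of *parabolic growth*. The latter means that its entries are quotients of entire functions of finite type and grow at most polynomially as $s\to+\infty$. Its *length* is

$$L(W)=\pi\limsup_{R\to\infty}N_W(R)/\sqrt R,$$

where $N_W(R)$ counts the poles in $|s|\le R$. The multiplicity of a pole is its largest order among all minors of $W$.

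The growth condition is the usual one for ODEs coupled with one-dimensional parabolic PDEs. It admits differentiators but excludes time delays.

The $i$th PDE has the *diffusion length* $\ell_i=\int_0^1\lambda_i^{-1/2}\mathrm dz$ and contributes asymptotically $\ell_i\sqrt R/\pi$ eigenvalues in $|s|\le R$. The length therefore measures the number of modes within a large bandwidth. Define

$$L=\sum_{i=1}^n\ell_i,\qquad L_+=\sum_{i>(n+1)/2}\ell_i+\tfrac12\ell_{(n+1)/2},\qquad L_-=L-L_+,$$

where the term $\frac12\ell_{(n+1)/2}$ is absent for even $n$. The problem is to find the least length of an exact observer.

## III. Observer Design

For a heat equation with known Cauchy data at one end, the other end can be left unknown. The idea is to superpose a fast and a slow equation on one interval with opposite orientations, so that each end reveals one unknown. For odd $n$, the middle equation is folded onto itself. This is first expressed by relations between boundary signals. The relations are then stabilized and realized by heat equations.

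### A. Filtered Signals

Fix $\beta>\alpha$ and put $\sigma^2=s+\beta$. With $S=(C_1B)^{-1}\bar Q_1\Lambda(1)^{1/2}$, introduce

$$p=(\Lambda(0)\Lambda(1))^{-1/4}(CB_0)^{-1}\sigma^2y,\quad g=\frac u{\sigma^2},\quad\rho=\frac r{\sigma^2},\quad q=S^{-1}(\rho-g).\tag{5}$$

The signals $p$ and $g$ are known. It suffices to estimate $q$, since $\mathcal K=-\sigma^2Sq$.

Write $v=\operatorname{col}(p,q,\rho)=V(s)\rho$ and $b=\partial_z\varepsilon(1)/\sigma$. By (A1), (2c) and (3), there are biproper rational matrices $R_0(s),R_1(s)$ with

$$\varepsilon(0)=R_0p,\qquad\sigma b=R_1\rho.\tag{6}$$

Let $\mathcal H$ be the set of functions in the Hardy space $H^2$ of some half-plane $\operatorname{Re}\sigma>c$. By the Paley–Wiener theorem, these are the transforms $\hat\phi=\int_0^\infty\mathrm e^{-t\sigma}\phi(t)\,\mathrm dt$ with $\mathrm e^{-ct}\phi\in L_2$. The set $\mathcal H$ contains the holomorphic functions that are $O(1/\sigma)$ in such a half-plane, and it is invariant under multiplication by bounded ones.

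**Lemma 1:** Assume (A1)–(A3). Then $\operatorname{col}(p,q)=Gb$ and $b=P\varepsilon(0)$, where:

1. The entries of $G-G^0$ are in $\mathcal H$, for $G^0=\operatorname{col}\big(\operatorname{diag}(1/\sinh\ell_i\sigma),\operatorname{diag}(\coth\ell_i\sigma)\big)$.
2. The matrix $\sigma P$ is entire and even in $\sigma$. The $i$th row of $P$ is $O(\mathrm e^{\ell_i|\operatorname{Re}\sigma|})$ for $|\sigma|\ge1$, and $\ln|\det P|\sim L\sigma$ as $\sigma\to+\infty$.
3. The matrix $GP$ is even, and a polynomial multiple of it is entire and of exponential type in $\sigma$.

The proof is given in Appendix A.

### B. Construction of Short Relations

For each channel $j$ and $a>0$, define the rows

$$
\begin{aligned}
\Phi^+_{j,a}&=\big[-\cosh((\ell_j-a)\sigma)e_j^\top\;\;\;\cosh(a\sigma)e_j^\top\big],\\
\Phi^-_{j,a}&=\big[\sinh((\ell_j-a)\sigma)e_j^\top\;\;\;\sinh(a\sigma)e_j^\top\big].
\end{aligned}
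$$

They cancel all poles of $G^0$, because $\Phi^+_{j,a}G^0=\sinh(a\sigma)e_j^\top$ and $\Phi^-_{j,a}G^0=\cosh(a\sigma)e_j^\top$.

Fix $0\le\delta<\ell_1/2$. For $k=1,\dots,n$, put $i(k)=n+1-\lceil k/2\rceil$ and

$$a_k=\tfrac12\ell_{i(k)}+\delta,\qquad
\Phi_k=\begin{cases}\Phi^+_{i(k),a_k},&k\text{ odd},\\ \Phi^-_{i(k),a_k}+\Phi^-_{k/2,a_k},&k\text{ even}.\end{cases}$$

Then $\sum_ka_k=L_++n\delta$. The $q$-part of $2\mathrm e^{-a_k\sigma}\Phi_k$ tends to $J_k=e_{i(k)}^\top$ for odd $k$, and to $J_k=e_{i(k)}^\top+e_{k/2}^\top$ for even $k$, as $\operatorname{Re}\sigma\to\infty$. The matrix $J$ with rows $J_k$ is invertible.

To pass from $G^0$ to the plant, let $\mathcal F$ consist of the functions

$$f(\sigma)=\int_{\mathbb R}\mathrm e^{z\sigma}\,\mathrm d\nu(z)+\Pi(\sigma).$$

Here $\Pi$ is rational and strictly proper. The measure $\nu$ has compact support and consists of finitely many atoms and an $L_2$-density. Difference quotients of the integral are transforms of bounded, compactly supported densities. Partial fractions therefore show that $\mathcal F$ is an algebra, and that a proper rational factor multiplies the atoms by its value at infinity. On $z>0$, the inverse transform of $\hat\phi f$ is

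$$(\phi\star\nu)(z)=\int_{(z,\infty)}\phi(\zeta-z)\,\mathrm d\nu(\zeta).$$

A *relation* is an even or odd row $\Psi=[\Psi_p\;\Psi_q\;\Psi_\rho]\in\mathcal F^{1\times3n}$ with $\Psi V=0$, no pole except $\sigma=0$, and no atoms in $\Psi_\rho$. Its *atomic part* is the contribution of the atoms to $[\Psi_p\;\Psi_q]$.

Given relations $\Psi_1,\dots,\Psi_{k-1}$, a relation $\Psi$ is *$k$-admissible* if, for some $\hat\phi_m\in\mathcal H$, the row $\Psi^\circ=\Psi-\sum_{m<k}\hat\phi_m\Psi_m$ satisfies

$$\Psi_p^\circ=O(\mathrm e^{(a_k-\delta)\operatorname{Re}\sigma}),\qquad\Psi_q^\circ=O(\mathrm e^{a_k\operatorname{Re}\sigma})\tag{7}$$

in some right half-plane. As $\Psi^\circ V=0$ and $V$ is bounded there, $\Psi_\rho^\circ$ obeys the second bound too.

Truncating $\phi_m$ to a long finite interval changes $\Psi^\circ$ by a bounded function. This truncation is always made when $\Psi^\circ$ is used. Then $\Psi^\circ\in\mathcal F^{1\times3n}$ has the same atoms as $\Psi$, and its measure is supported in $z\le a_k$.

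**Lemma 2:** Assume (A1)–(A3), and let $\Psi_m$, $m<k$, be relations with atomic parts $\Phi_m$. For each $j\le i(k)$ and each sign, there is a $k$-admissible relation with atomic part $\Phi^\pm_{j,a_k}$.

The proof is given in Appendix B. By induction, there are $k$-admissible relations $\Psi_k$ with atomic parts $\Phi_k$ for all $k$.

The $2i(k)$ relations of Lemma 2 and the $\Psi_m$ with $i(m)>i(k)$ form the *$k$th basis*. These $2n$ rows are independent. Indeed, by the Riemann–Lebesgue lemma, the determinant of their $(p,q)$-parts is $\pm\prod_j\sinh(\ell_j\sigma)+o(1)$ as $\sigma\to\infty$ on $\operatorname{Re}\sigma=1$.

### C. Stabilization of the Relations

Let $\boldsymbol\Psi$ have the rows $\Psi_k$. With $\mathcal E=\operatorname{col}(0,I,S)$ and $E=\boldsymbol\Psi\mathcal E$, the equation $\boldsymbol\Psi v=0$ reads

$$Eq=-\boldsymbol\Psi_pp-\boldsymbol\Psi_\rho g.\tag{8}$$

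On $\Omega=\{\operatorname{Re}s\ge-\alpha\}$, take the root $\sigma$ with positive real part.

**Lemma 3:** Assume (A1)–(A4). The $k$-admissible relations $\Psi_k$ with atomic parts $\Phi_k$ can be chosen with real coefficients and such that $\det E$ has no zero in $\Omega$.

The proof is given in Appendix C.

### D. Realization and Stability of the Observer

Recursive substitution gives $\Psi_k=\Psi_k^\circ+\sum_{m<k}\hat\phi_{km}\Psi_m^\circ$ with real $\phi_{km}\in L_2$. Let $\nu_k$ be the measure of $\Psi_k^\circ$ restricted to $(0,a_k]$, and define

$$\Xi_k(z)=\int_{(z,a_k]}\frac{\sinh((\zeta-z)\sigma)}\sigma\,\mathrm d\nu_k(\zeta).$$

Put $\mathcal B_k=-\partial_z$ for odd $k$ and $\mathcal B_k=1$ for even $k$.

The measure of $\Psi_k$ is even or odd and has no atom at zero. On $z>0$, it equals $\nu_k+\sum_{m<k}\phi_{km}\star\nu_m$. Hence, by Fubini's theorem, $\Psi_k/2$ for odd $k$, and $\Psi_k/(2\sigma)$ for even $k$, equal

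$$\mathcal B_k\Xi_k(0)+\sum_{m<k}\int_0^{a_m}\phi_{km}\,\mathcal B_k\Xi_m\,\mathrm dz+\Pi_k,\tag{9}$$

where $\Pi_k$ is a polynomial in $1/(s+\beta)$ without constant term. Write $\Pi_k=h_k^\top(sI-F_\eta)^{-1}B_\eta$, where $-\beta$ is the only eigenvalue of $F_\eta$.

With $\hat v=\operatorname{col}(p,\hat q,g+S\hat q)$, the *observer* is

$$\partial_t\xi_k=\partial_z^2\xi_k-\beta\xi_k-\nu_k\hat v\ \text{ on }(0,a_k),\qquad\xi_k(a_k)=0,\tag{10a}$$

$$\mathcal B_k\xi_k(0)=-\sum_{m<k}\int_0^{a_m}\phi_{km}\,\mathcal B_k\xi_m\,\mathrm dz-h_k^\top\eta,\tag{10b}$$

$$\dot\eta=F_\eta\eta+B_\eta\hat v,\qquad\dot g=-\beta g+u,\tag{10c}$$

$$\nu_k(\{a_k\})\hat v=-\partial_z\xi_k(a_k),\qquad\hat{\mathcal K}=-S(\dot{\hat q}+\beta\hat q).\tag{10d}$$

The first equations in (10d) define $\hat q$, since its coefficient matrix is $J/2$. The atoms of $\nu_k$ inside $(0,a_k)$ act only on the measured signal $p$.

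**Theorem 1 (Sufficiency of the slower half):** Assume (A1)–(A4) and $0\le\delta<\ell_1/2$. Then there is an observer (10), with heat equations of total length $L_++n\delta$, that has the following properties.

1. For $u=y=0$, it generates an analytic semigroup on the product of the spaces $L_2(0,a_k)$ and the ODE state spaces. The growth bound is less than $-\alpha$.
2. Its transfer matrix $W$ is an exact observer with $L(W)\le L_++n\delta$.
3. $W$ is holomorphic on $\Omega$. As $s\to\infty$ in $\Omega$, one has $W_u\to I$ and $W_y=O(|s|^2\mathrm e^{-\delta\operatorname{Re}\sigma})$.

The proof is given in Appendix D.

Close the loop by $u=\hat{\mathcal K}+r_0$, and let disturbances $d_u,d_y$ be added to the observer inputs. Then (4) gives

$$r=r_0-W_ud_u-W_yd_y.$$

Thus the response to $r_0$ is exactly that of the state feedback loop. Moreover, the closed loop has no mode with $\operatorname{Re}s>-\min(\alpha,\alpha_c)$. For such a mode, (4) gives $r=\hat r=0$, so the plant state and then the observer state vanish.

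*Remark 2:* As in [1], one differentiation appears in the injected signal and one in the feedback. For $\delta>0$, the matrix $W$ is nevertheless bounded on $\Omega$, and $W_y$ decays faster than any power of $|s|$. High-frequency measurement noise is therefore attenuated. ◁

## IV. Lower Bound

Write $\operatorname{gr}(f)=\limsup_{s\to+\infty}\ln|f(s)|/\sqrt s$. The next lemma collects standard facts on entire functions (see [15]).

**Lemma 4:**

1. If $f\not\equiv0$ is of finite type, then $\operatorname{gr}(f)\ge0$.
2. For an exact observer $W$, there is an entire function $\chi$ whose zeros are the poles of $W$ with their multiplicities, such that $\chi$ and its products with all minors of $W$ are of finite type and have $\operatorname{gr}\le L(W)$.

*Proof:* 1) For large $R$, the function $f\big((\tau+\sqrt{\tau^2-R^2})^2\big)$ is of exponential type in the upper half-plane and continuous up to the real axis. If $\operatorname{gr}(f)<0$, it decays exponentially along that axis. Its logarithmic integral then diverges, which forces $f\equiv0$.

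2) Jensen's formula gives $N_W(R)=O(\sqrt R)$. The genus zero product over the poles satisfies

$$\ln|\chi(s)|\le\int_1^\infty\frac{|s|N_W(t)}{t(t+|s|)}\,\mathrm dt+O(\ln|s|)\le(L(W)+o(1))\sqrt{|s|}.$$

An entire quotient of entire functions of finite type is again of finite type. Finally, the minors grow at most polynomially on the positive axis. ∎

**Theorem 2 (Necessity of the faster half):** Under (A1)–(A3), every exact observer, stable or not, has $L(W)\ge L_-$. If $n=1$ and (A4) holds as well, the minimal length is $L/2$, and it is attained with a decay rate above $\alpha$.

*Proof:* Take $\delta=0$. By (5), the equation $W\operatorname{col}(u,y)-r=0$ gives $n$ independent rows that annihilate $V$. Their maximal minors are combinations of $1$ and the minors of $W$ with rational coefficients.

Complete these rows by $n$ rows of the $n$th basis, dividing odd rows by $\sigma$. This gives a matrix $Z(s)=[Z_p\;Z_q\;Z_\rho]$ of rank $2n$ with $Z_pV_p+Z_qV_q+Z_\rho=0$. Consequently,

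$$f:=\chi\det[Z_q\;Z_\rho]=\pm\chi\det[Z_p\;Z_q]\det V_p\not\equiv0.$$

The first expression shows that $f$ is of finite type.

For large positive $\sigma$, the basis rows are bounded combinations of $\Psi_1^\circ,\dots,\Psi_{n-1}^\circ$ and of rows that are $O(\mathrm e^{a_n\sigma})$. Since $a_1\ge\dots\ge a_n$, their $n\times n$ minors are $O(\mathrm e^{L_+\sigma})$ by the Cauchy–Binet formula. Furthermore, (6) and Lemma 1 give $\ln|\det V_p|\sim-L\sigma$. Laplace expansion and Lemma 4 now yield

$$0\le\operatorname{gr}(f)\le L(W)+L_+-L.$$

The last statement follows with Theorem 1. ∎

## V. Example

Take any $0<\ell_1<\dots<\ell_n$, distinct $c_1,\dots,c_n>0$ and $0<\kappa<\mu$. Consider

$$
\begin{aligned}
\partial_tx_i&=\ell_i^{-2}\partial_z^2x_i+c_ix_i,\qquad\partial_zx(0)=0,\quad\partial_zx(1)=w_1,\\
\dot w_0&=-\kappa w_0+x(0),\qquad\dot w_1=B_1x(1)+u.
\end{aligned}\tag{11}
$$

Apply the design of [1] with the gains $K_0=0$ and $K_{11}=\kappa I$ and with the diagonal solution of the kernel equations. Then $\tilde A_0=0$, $\varepsilon(0)=x(0)$ and $\bar Q_1=\operatorname{diag}(\ell_i^2(c_i+\mu)/2)$. Write $i'=n+1-i$.

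**Theorem 3 (Sharpness):** For the plant (11) and this feedback, the following holds.

- (a) Let $y=w_0$. Let $B_1e_i=e_{i'}$ for $i>i'$ and $B_1e_i=0$ otherwise. Then the minimal length of an exact observer is $L_+$.
- (b) Let $y=w_0$ and $B_1=0$. Then the minimal length is $L/2$.
- (c) Let $y=w_1$ and $B_1=I$. Then every exact observer has length at least $L$.

In (a) and (b), the minimum is attained with any observer decay rate.

*Proof:* If $w_0=0$ for a solution proportional to $\mathrm e^{st}$, then $x$ has zero Cauchy data at $z=0$. Hence (A4) holds for all $\alpha$ in (a) and (b). Theorem 1 gives the upper bound in (a). Applied to each channel separately, it gives the one in (b).

For the lower bounds, put $\omega^2=s+\mu$ and $\omega_i^2=s-c_i$. Let $v_i=\operatorname{col}(u,y)$ belong to the solution proportional to $\mathrm e^{st}$ with $x(0)=e_i$. By (3) and (4),

$$Wv_i=(s+\kappa)\,\ell_i\omega\sinh(\ell_i\omega)\,e_i.\tag{12}$$

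The right-hand side vanishes at $s_{ik}=-\mu-(k\pi/\ell_i)^2$.

Choose the branch with $\omega_i\omega\sim s$ at infinity, and define

$$\Gamma_i=\cosh(\ell_i(\omega_i-\omega)),\qquad\Sigma_i=\ell_i\omega_i\sinh(\ell_i(\omega_i-\omega)).$$

Both functions are holomorphic and nonzero at $s=\infty$. At $s=s_{ik}$, the addition theorems give

$$x(1)=(-1)^k\Gamma_ie_i,\qquad w_1=(-1)^k\Sigma_ie_i,\qquad u=sw_1-B_1x(1).$$

Regard the coordinates $u_j,y_j$ as rows of size $2n$, and make the following choices.

| Case | Block | $\psi_i$ | $\gamma_i$ | $k$ | $L_i$ |
|---|---|---|---|---|---|
| (a), $i>i'$ | $u_i,u_{i'},y_i$ | $u_{i'}$ | $-s\Sigma_i/\Gamma_i$ | all | $\ell_i$ |
| (a), $i=i'$, and (b) | $u_i,y_i$ | $y_i$ | $s(s+\kappa)\Sigma_i$ | even | $\ell_i/2$ |
| (c) | $u_i,y_i$ | $y_i$ | $s-\Gamma_i/\Sigma_i$ | all | $\ell_i$ |

The indices $i<i'$ are not used in (a). In each case, the blocks are disjoint and $v_i$ is supported in the $i$th block. Let $\mathcal Z_i$ consist of the $s_{ik}$ with large $k$ as listed. For $\theta_i=u_i-\gamma_i\psi_i$, one has

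$$\theta_iv_i=0\quad\text{and}\quad\psi_iv_i\ne0\quad\text{on }\mathcal Z_i.\tag{13}$$

Appendix E uses (13) to complete $W$ to a nonsingular $2n\times2n$ matrix $M$, with added rows that are meromorphic at infinity. It also shows that $f=\chi\det M$ vanishes at each large $s_0$ at least to the order $\#\{i:s_0\in\mathcal Z_i\}$.

By Lemma 4, $f$ is of finite type with $\operatorname{gr}(f)\le L(W)$. The quotient $f/\prod_i(\omega\sinh(L_i\omega))$ is holomorphic for large $|s|$. It is also of finite type: divide by one factor at a time and use the maximum principle between the circles $|L_i\omega|=(k+\frac12)\pi$. Lemma 4 therefore gives $L(W)\ge\sum_iL_i$. This sum is $L_+$, $L/2$ and $L$ in the three cases. ∎

## VI. Concluding Remarks

For given diffusion lengths, the worst-case minimal observer length over the plants and designs satisfying (A1)–(A4) is exactly $L_+$. Theorem 3(c) shows that this reduction does not extend in general to the collocated setup suggested at the end of [1].

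Several questions remain open. For $n\ge2$, it is not shown that $L_-$ is attained. The order of the ODE (10c) is finite but is not estimated. The closed-loop statements concern transfer matrices and modes, and bounds on the transients would be of interest.

## Appendix

### A. Proof of Lemma 1

Let $\tau_i(z)=\int_0^z\lambda_i^{-1/2}\mathrm d\zeta$. The Liouville substitution $\varepsilon_i=\lambda_i^{1/4}f(\tau_i)$ turns $\lambda_i\varepsilon_i''=(s+\mu)\varepsilon_i$ into $f''=(\sigma^2+m_i)f$ with a continuous function $m_i$. The usual Volterra iteration gives hyperbolic functions as leading terms, with errors smaller by a factor $O(1/\sigma)$ than their exponential bounds.

Variation of constants for the term $\tilde A_0\varepsilon(0)$ shows that $P$ is lower triangular and satisfies the row bounds. Its diagonal entries are nonzero multiples of $\sinh(\ell_i\sigma)$ up to $O(\mathrm e^{\ell_i|\operatorname{Re}\sigma|}/\sigma)$. Solutions of the Cauchy problem are entire in $s$. This proves 2).

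Given $\varepsilon(0)$, the signals $p$ and $\rho$ follow from (6). The input $u$ follows from (2b)–(2d) by inverting the rational matrix $C_1(sI-F_1)^{-1}B$. This proves 3).

In a half-plane $\operatorname{Re}\sigma\ge c$ with large $c$, the same estimates bound the Neumann Green's functions by $O(1/\sigma)$. Hence, successively in $i$ and uniformly in $z$,

$$\varepsilon_i(z)=(\lambda_i(z)\lambda_i(1))^{1/4}\,\frac{\cosh(\tau_i(z)\sigma)}{\sinh(\ell_i\sigma)}\,b_i+O(|b|/|\sigma|).$$

This gives the $p$-part of 1). It also shows that the transfer matrix from $b$ to $\int_0^1K_2\varepsilon\,\mathrm d\zeta$ has entries in $\mathcal H$.

By (3) and (2d),

$$\partial_z\varepsilon(1)=(C_1B+O(\sigma^{-2}))\rho,\qquad C_1w_1=(C_1B+O(\sigma^{-2}))g+O(\sigma^{-2})b.$$

With (2b), it follows that $\rho$ and $g$ are $O(\sigma)b$, and that

$$C_1B(\rho-g)=\bar Q_1\varepsilon(1)+\textstyle\int_0^1K_2\varepsilon\,\mathrm d\zeta+O(1/\sigma)b.$$

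This gives the $q$-part of 1). ∎

### B. Proof of Lemma 2

Put $i=i(k)$ and $\Phi=\Phi^\pm_{j,a_k}$. Let $\bar\nu_m$ be the $(p,q)$-part of the measure of $\Psi_m$. Choose $T\ge\ell_n$ such that all $\bar\nu_m$ are supported in $[-T,T]$. For $h_0\in L_2(0,\ell_i/2)^{1\times2n}$ and $\phi_m\in L_2(0,T)$, set

$$h=h_0+\sum_{m<k}\phi_m\star\bar\nu_m,\qquad H=\int_0^T(\mathrm e^{z\sigma}\pm\mathrm e^{-z\sigma})h(z)\,\mathrm dz.$$

Since $|\ell_j-a_k|\le\ell_i/2=a_k-\delta$, the row $\Phi+H$ satisfies (7) after the $(p,q)$-part of $\sum_m\hat\phi_m\Psi_m$ is subtracted.

By Lemma 1, there is a locally square integrable row $d$ with

$$(\Phi+H)G-\Phi G^0=\int_{-\infty}^T\mathrm e^{z\sigma}d(z)\,\mathrm dz.$$

Define the *defect* $\Delta\in\bigoplus_lL_2(0,\ell_l)$ by $\Delta_l(t)=d_l(-t)\pm d_l(t)$. It is a continuous affine function of $(h_0,\phi_1,\dots,\phi_{k-1})$.

*Range of the defect.* In the linear part of this map, replace $G$ by $G^0$ and each $\bar\nu_m$ by its atoms. The change is compact, because convolution with an $L_2$-function between bounded intervals is a Hilbert–Schmidt operator.

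The matrix $G^0$ does not mix the channels. Expanding it in powers of $\mathrm e^{-\ell_l\sigma}$ shows that a pair $(h_p,h_q)$ in channel $l$, supported in $(0,\ell_l)$, produces

$$\Delta_l(t)=2h_p(\ell_l-t)\pm2h_q(t).$$

For $l\le i$, every $\Delta_l$ is therefore obtained from $h_0$.

For $l>i$, there are two earlier rows with $i(m)=i(m+1)=l$. In channel $l$, the choice $\phi_m=\phi_{m+1}$ gives any $h_q$ on $(0,a_m)$ with $h_p=0$. The choice $\phi_m=-\phi_{m+1}$ gives any $h_p$ on $(0,\ell_l-a_m)$ with $h_q=0$. So every $\Delta_l$ is obtained again. The only other channel affected is $n+1-l\le i$, where $h_0$ compensates.

The linear part of the true map is thus a compact perturbation of a surjection. Its range is closed and of finite codimension, so its sum with any dense subspace is the whole space. Both the even and the odd polynomials are dense in $L_2(0,\ell_l)$. Hence the parameters can be chosen such that each $\Delta_l$ is a polynomial, even for the upper sign and odd for the lower one.

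*The relation.* Extend these polynomials to $t>0$ and define

$$\Theta=\Phi G^0+\int_0^T(\mathrm e^{z\sigma}\mp\mathrm e^{-z\sigma})d(z)\,\mathrm dz+\int_0^\infty\mathrm e^{-t\sigma}\Delta(t)\,\mathrm dt.$$

This row has entries in $\mathcal F$, and its parity is opposite to that of $\Phi$. By construction, the $l$th entry of $(\Phi+H)G-\Theta$ lies in $\mathrm e^{-\ell_l\sigma}\mathcal H$. By Lemma 1, the row

$$\Pi=(\Phi+H)GP-\Theta P$$

therefore has entries in $\mathcal H$. It also has the parity of $\Phi$, finitely many poles and exponential type.

It follows that $\Pi$ tends to zero at infinity outside a vertical strip. By the Phragmén–Lindelöf principle, it is bounded near infinity within the strip. So $\Pi$ is rational and strictly proper.

With (6), one obtains

$$(\Phi+H)\operatorname{col}(p,q)-\Pi R_0p-\sigma^{-1}\Theta R_1\rho=0.$$

Multiply this row by $\varpi(\sigma^2)/\sigma^{2\deg\varpi}$, where the monic polynomial $\varpi$ removes the nonzero poles. Parity, atoms and (7) are preserved, which gives the required relation. ∎

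### C. Proof of Lemma 3

Let $\mathcal A$ be the algebra of functions that are continuous on $\Omega\cup\{\infty\}$ and holomorphic inside, with the supremum norm. It is a disc algebra in the variable $\sigma^{-2}$. Hence the polynomials in $\sigma^{-2}$ are dense, and an ideal without a common zero equals $\mathcal A$.

For a $k$-admissible relation, the *symbol* $2\mathrm e^{-a_k\sigma}\Psi^\circ\mathcal E$ belongs to $\mathcal A^{1\times n}$. Its value at infinity is twice the atom of $\Psi_q$ at $a_k$.

Suppose that $\Psi_1,\dots,\Psi_{k-1}$ have been chosen. Let $\mathcal N$ be the space of those rows in $\mathcal A^{1\times n}$ that have the form

$$2\mathrm e^{-a_k\sigma}\Psi\mathcal E+\sum_{m<k}f_m\Psi_m\mathcal E.\tag{14}$$

Here the $f_m$ are holomorphic on $\Omega$, and $\Psi$ is a $k$-admissible relation without atoms and with the parity of $\Phi_k$. The space $\mathcal N$ contains the symbols of all such $\Psi$ and of the earlier $\Psi_m$. It is invariant under multiplication by $\sigma^{-2}$, so its closure $\overline{\mathcal N}$ is an $\mathcal A$-module.

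*Values at a point $s_0\in\Omega$.* Multiply each row of the $k$th basis by $\sigma^{-1}$ or $\sigma^{-2}$ to obtain $2n$ independent relations of the kind allowed in (14). If their values at $s_0$ are dependent, replace one row by a combination that vanishes at $s_0$, divided by $s-s_0$. The new row is of the same kind, and the orders of the nonzero maximal minors at $s_0$ drop by one. After finitely many steps, the rank at $s_0$ is $2n$. The kernel at $s_0$ is then the limit of $\operatorname{im}V(s)$ as $s\to s_0$.

This kernel contains no vector $\mathcal Eq\ne0$. Otherwise there would be solutions proportional to $\mathrm e^{st}$ with $s\to s_0$, with $u,y\to0$, and with a nonzero limit of $r$. Such solutions are described by the vector $(\varepsilon(0),w_0,w_1,u)$, subject to linear equations with entire coefficients. By (3), $r$ is a linear function of this vector with entire coefficients, so the vectors stay away from zero. Normalizing them and passing to a convergent subsequence contradicts (A4).

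Hence the rows $\Psi\mathcal E$, and therefore the elements of $\mathcal N$, span $\mathbb C^{1\times n}$ at $s_0$.

*Density.* Consider the closed ideal $\mathcal J=\{f:f\mathcal A^{1\times n}\subset\overline{\mathcal N}\}$. By the adjugate formula, it contains the determinant of any $n$ rows of $\mathcal N$. It thus has no common zero in $\Omega$.

For every $j$, there is a symbol with value $e_j^\top$ at infinity whose product with $\sigma^{-2}$ is in $\mathcal N$. It comes from Lemma 2 if $j\le i(k)$, and from an earlier row otherwise. So $\sigma^{-2n}f_0\in\mathcal J$ for some $f_0\in\mathcal A$ with $f_0(\infty)=1$.

The ideal $\{f:\sigma^{-2n}f\in\mathcal J\}$ therefore has no common zero, which gives $\sigma^{-2n}\in\mathcal J$. If $f(\infty)=0$, then $(1+\sigma/c)^{-2n}f\in\mathcal J$ converges to $f$ as $c\to\infty$. Consequently, $\overline{\mathcal N}$ contains every row that vanishes at infinity.

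*Choice of $\Psi_k$.* Lemma 2 gives a relation with atomic part $\Phi_k$. Its symbol differs from $J_k$ by a row that vanishes at infinity. By density, a relation without atoms can be added such that, for the sum $\Psi_k$ and suitable $f_m$, expression (14) is uniformly as close to $J_k$ as desired. Averaging each function $f(\sigma)$ with $\overline{f(\bar\sigma)}$ makes all coefficients real and preserves the estimate.

After $n$ steps, a left multiple of $E$ is uniformly close to the invertible matrix $J$. Hence $\det E\ne0$ on $\Omega$. ∎

### D. Proof of Theorem 1

1) Let $|s|$ be large with $|\arg s|\le3\pi/4$. The scalar problem $\sigma^2\xi-\xi''=f$, $\xi(a_k)=0$, $\mathcal B_k\xi(0)=h$ has a unique solution, which obeys the standard estimate

$$\|\xi\|_s:=|s|\|\xi\|+|s|^{1/2}\|\xi'\|+\|\xi''\|\le c\,(\|f\|+|s|^\gamma|h|).$$

Here $\gamma=1/4$ for the Neumann condition and $\gamma=3/4$ for the Dirichlet condition. Moreover, $|\xi'(a_k)|\le c|s|^{-1/4}\|\xi\|_s$.

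For $p=0$, the sources in (10a) are $L_2$-functions multiplied by $g$ and the $\xi_m'(a_m)$. In (10b), derivatives occur under the integral only in the Neumann conditions. All couplings in (10) therefore contribute at most

$$c|s|^{-1/4}\Big(\sum_k\|\xi_k\|_s+|s||\eta|+|s||g|\Big)$$

to the resolvent estimate. A Neumann series gives a compact resolvent of norm $O(1/|s|)$. As the state space is reflexive, the operator is densely defined and generates an analytic semigroup.

Consider an eigenvector for some $s\in\Omega$. Then $g=0$ and $\eta=(sI-F_\eta)^{-1}B_\eta\hat v$. The Cauchy data at $a_k$ give $\xi_k=\Xi_k\hat v$. By (9), the conditions (10b) become $E\hat q=0$. Lemma 3 gives $\hat q=0$, so the eigenvector vanishes. Hence the growth bound is less than $-\alpha$.

2) and 3) With inputs, the same computation shows that $\hat q$ solves (8). Thus $\hat q=q$ as transfer functions from $r$, which is (4). Explicitly,

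$$W_u=I-SE^{-1}\boldsymbol\Psi_\rho,\qquad W_y=-\sigma^4SE^{-1}\boldsymbol\Psi_p(\Lambda(0)\Lambda(1))^{-1/4}(CB_0)^{-1}.$$

The product $E^{-1}\boldsymbol\Psi$ does not change if the rows $\Psi_k$ are replaced by $2\mathrm e^{-a_k\sigma}\Psi_k^\circ$. After this replacement, $E\to J$, $\boldsymbol\Psi_\rho\to0$ and $\boldsymbol\Psi_p=O(\mathrm e^{-\delta\operatorname{Re}\sigma})$. This proves 3). Together with (9), it also shows that $W$ is an exact observer.

For the original rows, $\det E\in\mathcal F$ is even or odd. It is unchanged when each $\Psi_k$ is replaced by $\Psi_k^\circ$. Its measure is therefore supported in $[-a,a]$ with $a=\sum_ka_k$. So a power of $\sigma$ times $\det E$ is entire, of exponential type at most $a$, and polynomially bounded on the imaginary axis. By the Cartwright–Levinson theorem [15], such a function has at most $(2a/\pi+o(1))R$ zeros in $|\sigma|\le R$.

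The points $\pm\sigma$ give the same $s$. For $\sigma\ne0$, multiplication by $\det E$ removes the poles of all minors of $W$. Hence $L(W)\le a=L_++n\delta$. ∎

### E. Completion of the Proof of Theorem 3

Work over the field generated by the meromorphic functions on $\mathbb C$ and the roots $\omega_i\omega=\sqrt{(s-c_i)(s+\mu)}$. Analytic continuation around $c_j$ is an automorphism that changes the sign of the $j$th root only.

By the addition theorems, $\Gamma_i$ and $\Sigma_i$ lie in this field and involve only the $i$th root. Changing its sign replaces $\omega$ by $-\omega$, which makes $\Sigma_i$ and $\Sigma_i/\Gamma_i$ unbounded as $s\to+\infty$. Hence the $j$th automorphism changes $\gamma_j$, while it fixes $W$ and all other $\gamma_i$.

*Construction of $M$.* Start with the list of rows of $W$, and call all indices in use *open*. Repeat the following operations as long as one of them is possible.

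- Close an open index $j$ if $\psi_j$ is in the span of the list.
- Append a row outside this span, which is either $\theta_j$ with $j$ open or a coordinate outside all open blocks.

Suppose that $m>0$ indices remain open at the end. Let $\mathcal S$ be spanned by the rows of $W$ and the coordinates outside the open blocks. Each open block contains one $y$-coordinate and $\det W_u\not\equiv0$, so $\mathcal S$ has codimension at most $m$.

The final span is generated by $\mathcal S$ and the $m$ open rows $\theta_j$. It is proper, because it contains no open $\psi_j$. Hence some open $\theta_j$ lies in the span of $\mathcal S$ and the other open $\theta_i$. That space is invariant under the $j$th automorphism. Applying the automorphism to $\theta_j$ and subtracting shows that the space contains $\psi_j$, a contradiction.

So all indices are closed, and the list forms a nonsingular matrix $M$.

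*Order of vanishing.* Fix a large $s_0$ and call $j$ *active* if $s_0\in\mathcal Z_j$. The local Smith–McMillan form gives $W=X^{-1}N$, where $X$ and $N$ are holomorphic at $s_0$ and $\det X$ has the same order as $\chi$. Replace the rows of $W$ by those of $N$. The order of $f$ is then the order of the determinant of the final list. By (12), $Nv_j$ vanishes at $s_0$ for every active $j$.

At each stage, let $\mathcal L'$ be the module generated by the list over the holomorphic germs at $s_0$. Let $\mathcal L$ consist of all holomorphic rows in its meromorphic span. Put $\iota=\dim_{\mathbb C}\mathcal L/\mathcal L'$, and let $t$ be the rank of the evaluation map

$$\mathcal L\ni\psi\mapsto\big((\psi v_j)(s_0)\big)_{j\text{ open and active}}.$$

The following inequality holds throughout:

$$\iota\ge t+\#\{j\text{ closed and active}\}.$$

It holds initially, because the evaluation annihilates $\mathcal L'$.

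Appending a row $\theta$ increases $\iota$ by the codimension, in the new $\mathcal L$, of the module generated by $\theta$ and the old $\mathcal L$. The evaluation annihilates $\theta$, by (13) and the disjointness of the blocks. Hence $t$ increases by at most that codimension.

When an active index $j$ is closed, $\psi_j\in\mathcal L$ evaluates to a nonzero multiple of the $j$th unit vector. So $t$ drops by exactly one, and the inequality is preserved.

At the end, $\iota$ is the order of the determinant and all indices are closed. Hence $f$ vanishes at $s_0$ at least to the order $\#\{j:s_0\in\mathcal Z_j\}$. ∎
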